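# The Exact Memory Cost of Fuzzy Key-Value Lookup for Gaussian Keys in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can memorize the labels of $N$ keys with $O(N)$ bits, without storing the keys. We show that this can fail when keys are queried with noise, and we find the exact cost. Let the keys be standard Gaussian vectors in $\mathbb R^d$ with uniform labels from $m$ classes, and let a query be a key plus Gaussian noise of variance $\sigma^2$. Fix $m$, $\sigma$ and an accuracy $a\in(1/m,1)$. If $d=\omega(\log N)$ and $\log d=o(\log N/(\log\log N\cdot\log\log\log N))$, then the smallest model with accuracy $a$ has
$$(a-1/m+o(1))\,\sigma^2N\log_2N$$
bits. The lower bound holds for every architecture and training procedure. It is attained by one locality sensitive hash table, if query time is unrestricted. For binary labels, the upper restriction on $d$ is necessary up to the triple logarithm. The main tool is a theorem about arbitrary bounded Lipschitz functions on Gaussian space: their exponential moments are controlled by their means under a small, fixed family of distributions.

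## 1 Introduction

Neural networks are expected to remember many unrelated facts, and to recall each from a cue that only resembles the one seen in training. Panigrahy, Wang and Zaheer (2021) asked what an external memory fundamentally adds to a network, and isolated two lookup problems. We study the following random versions.

**Problem 1.1** (Key-value lookups)**.** *Draw keys $x_1,\dots,x_N\sim\mathcal N(0,I_d)$ and uniform values $y_1,\dots,y_N\in[m]$, all independently. An encoder maps them to a string $W$ of $B$ bits. For a uniform index $I$, a decoder receives $W$ and $x_I$ and must output $y_I$.*

**Problem 1.2** (Fuzzy key-value lookups)**.** *The decoder instead receives $W$ and $x_I+\sigma g$, where $g\sim\mathcal N(0,I_d)$ is fresh noise.*

The *accuracy* is the probability of a correct answer, taken over the data and the query. The string $W$ stands for everything that depends on the data, such as weights, memory cells and learned hash functions. The encoder and decoder are arbitrary.

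For fixed $m$, Problem 1.1 needs only $O(N)$ bits (Chazelle et al., 2004). For fuzzy keys, Panigrahy et al. use locality sensitive hashing (LSH) with $N^{1+O(\epsilon)}$ cells at noise radius $\epsilon$. Their lower bound counts the information in the values, and so gives $\Omega(N)$ bits for both problems. This leaves a basic question. Must a fuzzy memory keep enough about its keys to tell them apart, or can a distributed representation recall one bit per key more cheaply?

We answer this for almost all subpolynomial dimensions. Write $\ell=\ln\ln N$, and consider the condition
$$d\ge2,\qquad \ln d=o\!\left(\frac{\ln N}{\ell\ln\ell}\right).\tag{1}$$

**Theorem 1.3.** *Fix $m\ge2$, $\sigma>0$ and $a\in(1/m,1)$. Assume (1) and $d/\ln N\to\infty$. The least $B$ for which Problem 1.2 can be solved with accuracy $a$ is*
$$(a-1/m+o(1))\,\sigma^2N\log_2N .$$

The optimal memory picks a default answer and stores the hash codes of keys with other answers (Claim 3.4). No representation improves on it to leading order (Claim 3.1). In particular, $o(N\log N)$ bits give a vanishing advantage over guessing. A restriction like (1) is needed: for $m=2$ and $\ln d\ge C_\sigma\ln N/\ell$, a polynomial associative memory uses $o(N\log N)$ bits (Claim 3.5).

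The difficulty is that the answer carries only $O(1)$ bits, so the factor $\log N$ cannot come from the labels. We obtain it from the posterior law of a random key given $W$. This law must pass every test from a small fixed family, because the keys themselves do. We show that if such a law has density at most $N^{(1-\delta)\sigma^2}$, then noise makes it indistinguishable from the prior. The tests come from a general theorem on Lipschitz functions (Claim 3.2).

Sec. 2 describes the memory and fixes notation. Sec. 3 proves the memory bounds, Sec. 4 proves Claim 3.2, and Sec. 5 discusses earlier work.

## 2 Architecture

Take $k$ disjoint blocks of $s$ coordinates. The *winner-take-all hash* $h(x)\in[s]^k$ lists the position of the largest coordinate in each block (Yagnik et al., 2011). The *score* of a hash code on a vector $q$ is the sum of the $k$ coordinates of $q$ that the code lists.

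> **Algorithm 1** (parameters $s$, $k$, a capacity $N_0$ and a threshold $\Theta$)
>
> **Store:** Take the first $N_0$ pairs with $y_i\ne1$, or all of them if there are fewer. Record the unordered multiset of their pairs $(h(x_i),y_i)$.
>
> **Query $q$:** If a stored code has score at least $\Theta$, return its value. Otherwise return 1.

**Notation.** Put $\rho=(1+\sigma^2)^{-1/2}$. We rescale the query to $q=\rho x_I+\sqrt{1-\rho^2}\,g$, and note that $\sigma^2=\rho^{-2}-1$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Densities are taken with respect to $\gamma$ and identified with their measures, so $\mathbb E_\mu f=\mathbb E_\gamma[\mu f]$. The noise operator is
$$T_\tau f(x)=\mathbb E f(\tau x+\sqrt{1-\tau^2}\,g).$$
It is self-adjoint on $L^2(\gamma)$, satisfies $T_\tau T_{\tau'}=T_{\tau\tau'}$, and multiplies the Hermite component of degree $j$ by $\tau^j$.

A probability density $\mu$ is **$\lambda$-tame** if
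$$\mathbb E_\gamma\,\mu^{1+\alpha}\le e^{\alpha(1+\alpha)\lambda^2/2}\quad\text{for all }\alpha>0.$$
A Gaussian shifted by a vector of length $\lambda$ gives equality. By Jensen's inequality, $T_\tau$ preserves tameness.

We use the following standard facts.

- **Hypercontractivity** (Nelson, 1973). If $p>1$ and $p'-1=\tau^2(p-1)$, then $\|T_\tau f\|_{L^p(\gamma)}\le\|f\|_{L^{p'}(\gamma)}$.
- **Log-Sobolev inequality** (Bakry and Émery, 1985). If $\pi\propto e^f\gamma$ and $\nabla^2f\preceq I/2$, then $\mathrm{KL}(\mu\|\pi)\le\mathbb E_\mu\|\nabla\ln(\mu/\pi)\|^2$.
- **Regularization** (Lasry and Lions, 1986). If $G$ is bounded and $\lambda$-Lipschitz, then
$$G_1(x)=\sup_z\inf_y\Big[G(y)+\tfrac{\|y-z\|^2}{4\varepsilon}-\tfrac{\|z-x\|^2}{2\varepsilon}\Big]$$
is $\lambda$-Lipschitz, has a $(1/\varepsilon)$-Lipschitz gradient, and satisfies $G-\varepsilon\lambda^2\le G_1\le G$.
- **Nets.** For $\varepsilon\le1$, the unit ball of an $r$-dimensional normed space has an $\varepsilon$-net of size at most $(3/\varepsilon)^r$.

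## 3 Formal Guarantees for Memorizing Fuzzy Keys

For the lower bound, fix the random coins of the encoder and decoder to their best values. Let $A_{w,y}$ be the set of queries answered by $y$ when $W=w$.

**Claim 3.1.** *Fix $m\ge1$ and $\sigma>0$, and assume (1). Uniformly over all $B$-bit encoders and all measurable sets $A_{w,y}$,*
$$\Pr[q\in A_{W,y_I}]\le\frac1m\,\mathbb E\sum_y\gamma(A_{W,y})+\frac{B}{\sigma^2N\log_2N}+o(1).$$

For a decoder, the sets $A_{w,1},\dots,A_{w,m}$ partition $\mathbb R^d$, so the first term equals $1/m$. This gives the lower bound in Theorem 1.3.

The proof rests on the next claim, which is proved in Sec. 4. The family in this claim is chosen before the function $G$.

**Claim 3.2.** *Let $d\ge2$, $\lambda\ge1$ and $0<\varepsilon\le1/2$. There is a finite family $\mathcal M=\mathcal M(\lambda,\varepsilon)$ of $\lambda$-tame densities such that every bounded $\lambda$-Lipschitz function $G:\mathbb R^d\to\mathbb R$ satisfies*
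$$\ln\mathbb E_\gamma e^G\le\max_{\mu\in\mathcal M}\mathbb E_\mu G+\varepsilon\lambda^2 .$$
*Its size obeys both of the following bounds, where $k(\varepsilon)$ depends only on $\varepsilon$ and $C\ge1$ is an absolute constant:*

*(a)* $\ \ln|\mathcal M|\le d^{k(\varepsilon)}$;

*(b)* $\ \ln|\mathcal M|\le\exp\big(C\lambda^2/\varepsilon+C\varepsilon^{-1}\ln(1/\varepsilon)\ln(d\lambda/\varepsilon)\big)$.

Bound (a) does not depend on $\lambda$, and will give the exact constant. Bound (b) permits small $\varepsilon$, and will give the range (1). We first show that noise flattens a density which passes the tests supplied by $\mathcal M$.

**Claim 3.3.** *Let $K\ge1$, $0\le p\le e^K$, $\tau\in(0,1)$ and $\theta\in(0,1]$. Let $\lambda\ge1$ satisfy*
$$\lambda^2\ge2(1+\theta)^2(K+1)\frac{\tau^2}{1-\tau^2}.\tag{2}$$
*Suppose that, for some $\Lambda$, every $\mu\in\mathcal M(\lambda,\varepsilon)$ satisfies*
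$$\mu\{\mu>\Lambda\}\le\frac1{K+1},\qquad \mathbb E_\gamma\big[\mu\,1_{\{\mu\le\Lambda\}}\,T_\tau p\big]\le3 .$$
*Then for every $K'$,*
$$\mathbb E_\gamma\big[T_\tau p\;1_{\{T_\tau p>e^{K'}\}}\big]\le\exp(8+\varepsilon\lambda^2-\theta K').$$

*Proof.* Put $f=1+p$, so $1\le f\le e^{K+1}$. Gaussian integration by parts gives
$$\nabla\ln T_\tau f(x)=\frac{\tau}{\sqrt{1-\tau^2}}\cdot\frac{\mathbb E[g\,f(\tau x+\sqrt{1-\tau^2}g)]}{T_\tau f(x)} .$$
The last fraction is the mean of a law with density at most $e^{K+1}$. The squared norm of the mean of any law is at most twice its divergence from $\gamma$, which here is at most $K+1$. Hence $G=(1+\theta)\ln(1+T_\tau p)$ is bounded and $\lambda$-Lipschitz.

Fix $\mu\in\mathcal M$. Bound $\ln(1+T_\tau p)$ by $T_\tau p$ where $\mu\le\Lambda$, and by $K+1$ elsewhere. This gives $\mathbb E_\mu G\le2(3+1)=8$. By Claim 3.2,
$$\mathbb E_\gamma(1+T_\tau p)^{1+\theta}\le e^{8+\varepsilon\lambda^2}.$$
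The claim follows because $t\,1_{\{t>e^{K'}\}}\le e^{-\theta K'}t^{1+\theta}$. □

*Proof of Claim 3.1.* We may assume $B\le\sigma^2N\log_2N$, since otherwise the bound is trivial. Fix $\delta\in(0,1/2)$, and fix $\eta\in(0,1)$ with $\rho e^{4\eta}<1$. A small constant $c=c(\delta,\eta)\in(0,1)$ is chosen below. Throughout, $N$ is sufficiently large.

**Step 1: splitting the noise.** We apply the noise in rounds. Round 0 uses
$$\tau_0=\rho e^{4\eta},\quad K_0=(1-\delta)^5(\tau_0^{-2}-1)\ln N,\quad\theta_0=\delta,$$
$$\lambda_0^2=2(1-\delta)^3\ln N,\quad\varepsilon_0=c\delta/4 .$$
Let $J=\lfloor\log_2(c\ln N/\ell)\rfloor$, and let $K_j=2^{1-j}c\ln N$ for $1\le j\le J+1$. Then $J=O(\ell)$ and $\ell\le K_{J+1}<2\ell$. Round $j\in[J]$ uses
$$\eta_j=\eta\,(j^{-2}+J^{-1}),\quad\tau_j=e^{-\eta_j},\quad\theta_j=1,\quad\lambda_j^2=8K_j/\eta_j,\quad\varepsilon_j=\eta_j/32 .$$

Condition (2) holds in round 0 because $(1+\delta)^2(1-\delta)^2<1$. It holds in later rounds because $\tau_j^2/(1-\tau_j^2)\le1/(2\eta_j)$.

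Write $t_j=\tau_0\cdots\tau_j$. Since $\sum_j\eta_j\le3\eta$, the remaining noise $\tau_*=\rho/t_J$ satisfies $\tau_*\le e^{-\eta}$.

**Step 2: the tests.** Let $\mathcal M_j=\mathcal M(\lambda_j,\varepsilon_j)$. Bound (a) gives $\ln|\mathcal M_0|\le N^{o(1)}$. For $j\ge1$,
$$\lambda_j^2/\varepsilon_j\le512\,c\,\eta^{-2}j^42^{-j}\ln N .$$
Choose $c$ so that $C\lambda_j^2/\varepsilon_j\le(\delta/4)\ln N$ for all $j\ge1$. This also gives $\lambda_j\le\lambda_0$. The other term in the exponent of (b) is $O(\ell\ln\ell\,(\ln d+\ell))$, which is $o(\ln N)$ by (1). Therefore $\ln|\mathcal M_j|\le N^{\delta/2}$ in every round.

Put $\Lambda=N^{1-\delta}$. By tameness, every $\mu\in\mathcal M_j$ satisfies
$$\mu\{\mu>\Lambda\}\le\Lambda^{-\delta}e^{\delta(1+\delta)\lambda_0^2/2}\le N^{-\delta^2(1-\delta)}\le\frac1{K_j+1}.\tag{3}$$

We need one more family. Consider the polynomials of degree at most $\lceil3\ell/\eta\rceil$, and take an $e^{-3\ell}$-net of their unit ball in $L^2(\gamma)$. Clip its members to $[0,1]$, and call the result $\mathcal F$. By (1), $\ln|\mathcal F|\le N^{o(1)}$. Hermite truncation shows that for every set $A$ there is $\Psi\in\mathcal F$ with
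$$\|T_{\tau_*}1_A-\Psi\|_{L^2(\gamma)}\le2e^{-3\ell}.\tag{4}$$

**Step 3: the posterior passes the tests.** Let $\mathcal E$ be the event that, for all $j$, $\mu\in\mathcal M_j$, $\Psi\in\mathcal F$ and $y\in[m]$,
$$\frac1N\sum_iT_{t_j}\big(\mu1_{\{\mu\le\Lambda\}}\big)(x_i)\le2,\qquad
\frac1N\sum_i1_{\{y_i=y\}}T_{t_J}\Psi(x_i)\le\frac{\mathbb E_\gamma\Psi}{m}+N^{-1/4}.$$
The summands on the left lie in $[0,\Lambda]$ and have mean at most 1. By Chernoff's bound, each inequality of that kind fails with probability at most $e^{-N^\delta/3}$. By Hoeffding's bound, each inequality on the right fails with probability at most $e^{-2\sqrt N}$. A union bound gives $\Pr[\mathcal E^c]\le N^{-2}$.

Call $w$ *good* if $\Pr[\mathcal E^c\mid W=w]\le1/N$. Then $W$ is good with probability at least $1-1/N$.

Let $p_{w,y}$ be the density of the measure $\Pr[x_I\in\cdot\,,\ y_I=y\mid W=w]$. For bounded $\psi$,
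$$\mathbb E_\gamma[\psi\,p_{w,y}]=\mathbb E\Big[\frac1N\sum_i1_{\{y_i=y\}}\psi(x_i)\ \Big|\ W=w\Big].$$
Fix a good $w$ and a value $y$, and write $p=p_{w,y}$. Since the noise operators are self-adjoint, all the tests above satisfy
$$\mathbb E_\gamma\big[\mu1_{\{\mu\le\Lambda\}}T_{t_j}p\big]\le3,\qquad
\mathbb E_\gamma[\Psi\,T_{t_J}p]\le\frac{\mathbb E_\gamma\Psi}m+2N^{-1/4}.\tag{5}$$

**Step 4: flattening.** Define
$$p_0=p\,1_{\{p\le e^{K_0}\}},\qquad p_{j+1}=T_{\tau_j}p_j\cdot1_{\{T_{\tau_j}p_j\le e^{K_{j+1}}\}}\quad(0\le j\le J).$$
By induction, $p_{j+1}\le T_{\tau_j}p_j\le T_{t_j}p$. So (3) and (5) let us apply Claim 3.3 in every round.

Round 0 discards mass at most $e^8N^{-c\delta/2}$. Round $j\ge1$ discards mass at most $e^{8-K_j/4}$. These losses sum to $o(1)$, because $K_j\ge2^{J+1-j}\ell$. Hence $T_{t_J}p-p_{J+1}$ is nonnegative and has mass at most $\mathbb E_\gamma[p-p_0]+o(1)$.

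Let $A=A_{w,y}$, and choose $\Psi$ by (4). Using $p_{J+1}\le e^{2\ell}$ and then (5), we get
$$\begin{aligned}
\mathbb E_\gamma[p\,T_\rho1_A]&=\mathbb E_\gamma[T_{t_J}p\cdot T_{\tau_*}1_A]\\
&\le\mathbb E_\gamma[p-p_0]+\mathbb E_\gamma[p_{J+1}\Psi]+2e^{-\ell}+o(1)\\
&\le\mathbb E_\gamma[p-p_0]+\gamma(A)/m+o(1).
\end{aligned}$$
The errors are uniform in $w$ and $y$. Sum over $y$ and average over $W$:
$$\Pr[q\in A_{W,y_I}]\le\frac1m\mathbb E\sum_y\gamma(A_{W,y})+\Pr\big[p_{W,y_I}(x_I)>e^{K_0}\big]+o(1).$$

**Step 5: counting bits.** The variable $\iota=\ln(m\,p_{W,y_I}(x_I))$ is the information density between $W$ and $(x_I,y_I)$. The pairs $(x_i,y_i)$ are independent and identically distributed, so
$$\mathbb E\iota\le\frac1N\sum_i\mathrm I(W;x_i,y_i)\le\frac{B\ln2}N .$$
The negative part of $\iota$ has mean at most $1$, since $t\ln(1/t)\le1$. Markov's inequality gives
$$\Pr\big[p_{W,y_I}(x_I)>e^{K_0}\big]\le\frac{B\ln2/N+1}{K_0}.$$
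Finally, $K_0/\ln N\to\sigma^2$ as $\delta,\eta\to0$. □

The next claim completes the proof of Theorem 1.3.

**Claim 3.4.** *Fix $m\ge2$, $\sigma>0$ and $a\in(1/m,1)$. If $d/\ln N\to\infty$, then Algorithm 1 attains accuracy $a$ with $(a-1/m+o(1))\sigma^2N\log_2N$ bits.*

*Proof.* Fix $0<\delta<1-a$ and $s\ge2$. Let $e_s$ be the expected maximum of $s$ independent standard Gaussians. Recall that $e_s^2\le2\ln s$ and $e_s^2\sim2\ln s$. Take
$$N_0=\lceil(a-1/m+\delta)N\rceil,\quad k=\Big\lceil\frac{2(1+2\delta)^2\ln N}{\rho^2e_s^2}\Big\rceil,\quad\Theta=(1+\delta)\sqrt{2k\ln N}.$$
Then $sk\le d$ for large $N$.

For $i\ne I$, the score of $h(x_i)$ has law $\mathcal N(0,k)$. So all these scores are below $\Theta$ with probability $1-o(1)$. The score of $h(x_I)$ has variance $O(k)$ and mean $\rho ke_s\ge(1+2\delta)\sqrt{2k\ln N}$. So it exceeds $\Theta$ with probability $1-o(1)$.

On these events the answer is correct whenever pair $I$ is stored or $y_I=1$. With probability $1-o(1)$, there are $N_0$ stored pairs. The accuracy is therefore at least $a+\delta-o(1)$.

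The multiset has at most $\binom{ms^k+N_0}{N_0}$ possible values. Since $s^k\ge N$, it takes $N_0(\log_2(s^k/N)+O(1))$ bits. Letting $N\to\infty$, and then $s\to\infty$ and $\delta\to0$, we have $\log_N(s^k)\to\rho^{-2}=1+\sigma^2$. □

In larger dimension, the classical higher-order Hebbian memory does better (Baldi and Venkatesh, 1987; Krotov and Hopfield, 2016).

**Claim 3.5.** *Fix $\sigma>0$ and let $m=2$. There is a constant $C_\sigma$ such that, if $\ln d\ge C_\sigma\ln N/\ell$, then $N\sqrt{\ln N}$ bits suffice for accuracy $1-o(1)$.*

*Proof.* Write the values as $\pm1$. The signs of corresponding coordinates of $x_I$ and $q$ have correlation $\kappa=\frac2\pi\arcsin\rho$. Take $D$ disjoint blocks of $t$ coordinates, where
$$D=\lfloor\ell/(4\ln(8/\kappa))\rfloor,\qquad t=\lceil16\kappa^{-2}N^{1/D}\rceil .$$
These fit in dimension $d$ if $C_\sigma$ is large. Put $P=t^D$, and let $\phi(x)\in\{\pm1\}^P$ be the tensor product of the sign vectors of the blocks.

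Form $\sum_iy_i\phi(x_i)$. Round each entry, independently and without bias, to an adjacent multiple of $\sqrt N$. In signed unary, the result has expected length at most $3P$. With probability $1-o(1)$ it therefore fits in
$$2^DP\le(8/\kappa)^{2D}N\le N\sqrt{\ln N}$$
bits. The decoder returns the sign of its inner product with $\phi(q)$.

By Hoeffding's bound, $\langle\phi(x_I),\phi(q)\rangle\ge(\kappa/2)^DP$ except with probability $De^{-\kappa^2t/8}=o(1)$. The other keys and the rounding contribute mean zero and variance at most $2NP$. By Chebyshev's inequality, they overturn this signal with probability at most $2\cdot4^{-D}=o(1)$. □

## 4 Witnesses for Lipschitz Functions

We now prove Claim 3.2. The law proportional to $e^G\gamma$ may live on a rare set that is invisible from typical Gaussian points. We therefore start inside that law and replace its randomness one small piece at a time. The replacement needs only the gradient along the way, which has a short approximate description.

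We construct one family for each size bound, and the smaller family obeys both. It suffices to obtain error $40\varepsilon\lambda^2$, since we can then divide $\varepsilon$ by 40. Throughout, $\tau=1-\varepsilon$.

### 4.1 One Sweep of Resampling

**Claim 4.1.** *Let $G$ be bounded and $\lambda$-Lipschitz, and put $H=T_\tau G$. Then everywhere $\|\nabla H\|\le\lambda$ and $\|\nabla^2H\|_{\rm HS}^2\le\lambda^2/\varepsilon$. Moreover,*
$$\ln\mathbb E_\gamma e^G\le\ln\mathbb E_\gamma e^H+\varepsilon\lambda^2 .$$

*Proof.* We have $\nabla H=\tau T_\tau\nabla G$ and
$$\nabla^2H(x)=\frac{\tau^2}{\sqrt{1-\tau^2}}\,\mathbb E\big[g\,\nabla G(\tau x+\sqrt{1-\tau^2}g)^{\mathsf T}\big].$$
Bessel's inequality and $1-\tau^2\ge\varepsilon$ give the Hessian bound.

Let $\pi\propto e^G\gamma$ and $\mathcal L=\Delta-x\cdot\nabla$. Then $\partial_tT_tG=-t^{-1}\mathcal LT_tG$, and integration by parts gives
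$$\mathbb E_\pi[G-H]=\int_\tau^1\mathbb E_\pi\langle\nabla G,T_t\nabla G\rangle\,dt\le\varepsilon\lambda^2 .$$
By Jensen's inequality, $\ln\mathbb E_\gamma e^H-\ln\mathbb E_\gamma e^G=\ln\mathbb E_\pi e^{H-G}\ge-\varepsilon\lambda^2$. □

Let $H$ be smooth and bounded, with $\|\nabla^2H\|_{\rm op}\le L$. Take an integer
$$n\ge\max\{2L/\varepsilon,\ L^2d/(\varepsilon\lambda^2)\}.\tag{6}$$
Draw a *start* $\xi=(\xi_1,\dots,\xi_n)$ from the law proportional to $\exp(H(n^{-1/2}\sum_i\xi_i))\,\gamma^{\otimes n}$. For $i=1,\dots,n$, set
$$Z_i=n^{-1/2}\Big(\sum_{j<i}\xi_j'+\sum_{j>i}\xi_j\Big),\qquad\xi_i'=g_i+u_i/\sqrt n .$$
Here the $g_i$ are fresh standard Gaussians. The *drift* $u_i$ is any function of the start and of $g_1,\dots,g_{i-1}$ with $\|u_i\|\le\lambda$. The output is $X=n^{-1/2}\sum_i\xi'_i$.

**Claim 4.2.** *Given the start, every normalized partial sum $i^{-1/2}(\xi'_1+\dots+\xi'_i)$ has a $\lambda$-tame density. Averaging over the start as well,*
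$$\mathbb EH(X)\ge\ln\mathbb E_\gamma e^H-3\varepsilon\lambda^2-\frac2n\sum_i\mathbb E\|u_i-\nabla H(Z_i)\|^2 .$$

*Proof.* Given the start, $u_i$ is a function of $\xi'_1,\dots,\xi'_{i-1}$. So the density of $\xi'$ with respect to $\gamma^{\otimes n}$ is
$$\prod_i\exp\big(\langle u_i,\xi'_i\rangle/\sqrt n-\|u_i\|^2/(2n)\big).$$
Integrate its $(1+\alpha)$-th power, beginning with the last variable. Each step contributes a factor at most $e^{\alpha(1+\alpha)\lambda^2/(2n)}$. The density of a normalized partial sum is a conditional expectation of this density, so it is tame.

Now compare with exact Gibbs sampling. There $\xi'_i$ is drawn from the law proportional to $e^{H(Z_i+z/\sqrt n)}\gamma(dz)$. Each exact step preserves the law of the start. Thus the exact output has law $\nu\propto e^H\gamma$.

Let $\tilde\nu$ be the law of $X$. Since $L/n\le1/2$, the log-Sobolev inequality applies to each exact step. Data processing and the chain rule give
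$$\begin{aligned}
\mathrm{KL}(\tilde\nu\|\nu)&\le\frac1n\sum_i\mathbb E\big\|u_i-\nabla H(Z_i+\xi'_i/\sqrt n)\big\|^2\\
&\le\frac2n\sum_i\mathbb E\|u_i-\nabla H(Z_i)\|^2+\frac{2L^2}n\Big(d+\frac{\lambda^2}n\Big).
\end{aligned}$$
By (6), the last term is at most $3\varepsilon\lambda^2$. To finish, use
$$\mathbb E_{\tilde\nu}H=\ln\mathbb E_\gamma e^H+\mathrm{KL}(\tilde\nu\|\gamma)-\mathrm{KL}(\tilde\nu\|\nu).\qquad\square$$

The start affects $X$ only through the drifts. It therefore remains to choose the drifts from a small fixed list.

### 4.2 Polynomial Drifts

*Proof of Claim 3.2 with bound (a).* Let $G_1$ be the regularization of $G$ from Sec. 2, and put $H=T_\tau G_1$. We may take $L=1/\varepsilon$ and $n=\lceil2d/\varepsilon^3\rceil$.

Run the sweep with the drifts $u_i^*=\nabla H(Z_i)$, and call the output $X^*$. By Claims 4.1 and 4.2, some fixed start satisfies
$$\mathbb EH(X^*)\ge\ln\mathbb E_\gamma e^G-5\varepsilon\lambda^2 .$$
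For this start, there are constants $z_i$ with
$$Z_i=z_i+n^{-1/2}\sum_{j<i}g_j+n^{-1}\sum_{j<i}\nabla H(Z_j).$$
Write $\mathrm D$ for the derivative with respect to $(g_1,\dots,g_n)$. Then
$$\|\mathrm DZ_i\|_{\rm op}\le1+\frac1{n\varepsilon}\sum_{j<i}\|\mathrm DZ_j\|_{\rm op},$$
so $\|\mathrm DZ_i\|_{\rm op}\le e^{1/\varepsilon}$. Claim 4.1 now gives $\|\mathrm Du_i^*\|_{\rm HS}^2\le e^{2/\varepsilon}\lambda^2/\varepsilon$.

The Hermite components of $u_i^*$ of degree above $k$ have total squared norm at most $\mathbb E\|\mathrm Du_i^*\|_{\rm HS}^2/k$. For $k=\lceil e^{2/\varepsilon}\varepsilon^{-3}\rceil$, this is at most $\varepsilon^2\lambda^2$.

For each $i$, consider the $\mathbb R^d$-valued polynomials of degree at most $k$ in $g_1,\dots,g_{i-1}$. Fix an $\varepsilon\lambda$-net of their $L^2$ ball of radius $\lambda$. Project the values of each net member onto the Euclidean ball of radius $\lambda$. The resulting list does not depend on $G$, and it contains some $u_i$ with $\|u_i-u_i^*\|_{L^2}\le2\varepsilon\lambda$.

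With these drifts, the output
$$X=n^{-1/2}\sum_ig_i+n^{-1}\sum_iu_i$$
satisfies $\mathbb E\|X-X^*\|\le2\varepsilon\lambda$. Let $\mu$ be $T_\tau$ applied to the density of $X$. It is $\lambda$-tame, and
$$\mathbb E_\mu G\ge\mathbb E_\mu G_1=\mathbb EH(X)\ge\ln\mathbb E_\gamma e^G-7\varepsilon\lambda^2 .$$
Let $\mathcal M$ consist of the densities arising from all choices in the lists. Then $\ln|\mathcal M|\le nd(nd+1)^k\ln(3/\varepsilon)$. Since $d\ge2$, this is at most $d^{k(\varepsilon)}$ for a suitable $k(\varepsilon)$. □

### 4.3 Spectral Drifts

The degree above is exponential in $1/\varepsilon$. To avoid this, we expand each drift in a basis adapted to the law produced by the earlier drifts.

**Claim 4.3.** *For every $\lambda$-tame $\mu$, there is a finite list $\mathcal U_\mu$ of vector fields bounded by 1 with the following property. For every $V:\mathbb R^d\to\mathbb R^d$ bounded by 1, some $U\in\mathcal U_\mu$ satisfies $\mathbb E_\mu\|U-T_\tau V\|^2\le16\varepsilon$. Moreover,*
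$$\ln|\mathcal U_\mu|\le\exp\big(2\lambda^2/\varepsilon+O(\varepsilon^{-1}\ln(1/\varepsilon)\ln(d\lambda/\varepsilon))\big).$$

*Proof.* Write $T=T_\tau$, and put
$$M=e^{\lambda^2}/\varepsilon,\qquad R=2d+4\lambda^2+8\ln(1/\varepsilon),\qquad\mathcal B=\{x:\|x\|^2\le R\}.$$
Tameness gives $\mathbb E_\gamma\mu^2\le e^{\lambda^2}$, so $\mu\{\mu>M\}\le\varepsilon$. Since $\gamma(\mathcal B^c)\le2^{d/2}e^{-R/4}$, Cauchy–Schwarz gives $\mu(\mathcal B^c)\le\varepsilon$.

Let $\pi$ be the probability density proportional to $1+\min(\mu,M)$. Then $1/2\le\pi\le2M$, and $\mu\le2\pi$ wherever $\mu\le M$.

Define $S:L^2(T\pi)\to L^2(\pi)$ by $Sv=1_{\mathcal B}Tv$. Its adjoint is
$$S^*f=T(1_{\mathcal B}f\pi)/T\pi .$$
We count the large eigenvalues of $Q=SS^*$.

Let $p>1$ and $p'-1=\tau^2(p-1)$. By Jensen's inequality, $S$ is a contraction from $L^p(T\pi)$ to $L^p(\pi)$. Using $T\pi\ge1/2$, hypercontractivity and $\pi\le2M$ in turn, we get
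$$\begin{aligned}
\|Qf\|_{L^p(\pi)}&\le2^{p-1}\|T(1_{\mathcal B}f\pi)\|_{L^p(\gamma)}\\
&\le2^{p-1}\|f\pi\|_{L^{p'}(\gamma)}\le(4M)^{p-1}\|f\|_{L^{p'}(\pi)}.
\end{aligned}\tag{7}$$

The kernel of $T_r$ with respect to $\gamma$ is
$$(1-r^2)^{-d/2}\exp\frac{2r\langle x,x'\rangle-r^2(\|x\|^2+\|x'\|^2)}{2(1-r^2)} .$$
On $\mathcal B\times\mathcal B$, this is at most $(1-r^2)^{-d/2}e^{R/2}$.

Let $Q_x(x')$ be the symmetric kernel of $Q$ with respect to $\pi$. It is supported on $\mathcal B\times\mathcal B$. Since $T\pi\ge1/2$, it is at most twice the kernel of $T_{\tau^2}$. Hence
$$0\le Q_x\le e^\Gamma,\qquad\text{where }\ \Gamma=1+\tfrac d2\ln(1/\varepsilon)+\tfrac R2 .$$
Also $\|Q_x\|_{L^1(\pi)}\le1$.

Put $j=\lceil\varepsilon^{-1}\ln\Gamma\rceil$ and $p_0=1+\tau^{2j}$. Then $p_0-1\le1/\Gamma$, so $\|Q_x\|_{L^{p_0}(\pi)}\le e$. Applying (7) a total of $j$ times takes the exponent from $p_0$ to 2:
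$$\|Q^jQ_x\|_{L^2(\pi)}\le e\,(4M)^{1+\tau^2+\tau^4+\cdots}\le e\,(4M)^{1/\varepsilon}.$$
Since $Q^jQ_x$ is the kernel of $Q^{j+1}$, we obtain $\|Q^{j+1}\|_{\rm HS}^2\le e^2(4M)^{2/\varepsilon}$. So the number $r_0$ of eigenvalues of $Q$ above $\varepsilon$ satisfies
$$r_0\le e^2(4M)^{2/\varepsilon}\varepsilon^{-2j-2}.$$

Project each coordinate of $SV$ onto the span of the corresponding eigenfunctions. The total squared error in $L^2(\pi)$ is at most $\varepsilon\|V\|_{L^2(T\pi)}^2\le\varepsilon$. The projection lies in the unit ball of a space of dimension $r_0d$ that depends only on $\mu$. Take a $\sqrt\varepsilon$-net of this ball, and project the values of its members onto the Euclidean unit ball. This defines $\mathcal U_\mu$.

Some $U\in\mathcal U_\mu$ has $\mathbb E_\pi\|U-SV\|^2\le4\varepsilon$. Under $\mu$, the set $\mathcal B\cap\{\mu\le M\}$ then contributes at most $8\varepsilon$ to the squared error. Its complement contributes at most $4\cdot2\varepsilon$. Finally, $\ln|\mathcal U_\mu|\le r_0d\ln(3/\sqrt\varepsilon)$ and $\ln\Gamma=O(\ln(d\lambda/\varepsilon))$. □

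*Proof of Claim 3.2 with bound (b).* Put $H=T_\tau G$. By Claim 4.1, we may take $L=\lambda/\sqrt\varepsilon$ and $n=\lceil2d\lambda/\varepsilon^2\rceil$.

We first define the allowed drifts, without reference to $G$. Set $u_1=0$. For $i\ge2$, let
$$Y_i=(i-1)^{-1/2}\sum_{j<i}\xi'_j .$$
Its law $\mu_i$ is determined by the earlier choices, and is tame by Claim 4.2. We allow $u_i=\lambda U_i(Y_i)$ for any $U_i\in\mathcal U_{\mu_i}$.

Let $\mathcal M$ consist of $T_\tau$ applied to all the output densities that can arise. Then $\ln|\mathcal M|$ is at most $n$ times the bound in Claim 4.3, which gives (b).

Now fix $G$ and a start. We have $Z_i=z_i+s_iY_i$, where $z_i$ is constant and $s_i^2=(i-1)/n$. Define
$$V_i(v)=\frac\tau\lambda\,\mathbb E\,\nabla G\Big(\tau z_i+s_iv+\sqrt{(1-s_i^2)(1-\tau^2)}\,g\Big).$$
This field is bounded by 1. Adding the variances of the two Gaussian noises shows that $\nabla H(Z_i)=\lambda(T_\tau V_i)(Y_i)$.

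By Claim 4.3, we can choose $U_2,\dots,U_n$ in turn so that $\mathbb E\|u_i-\nabla H(Z_i)\|^2\le16\varepsilon\lambda^2$. Taking the first suitable member of each list makes the choice measurable in the start. For $i=1$ the squared error is at most $\lambda^2$, and $1/n\le\varepsilon$.

Claims 4.1 and 4.2 now give
$$\mathbb EH(X)\ge\ln\mathbb E_\gamma e^G-38\varepsilon\lambda^2 .$$
Some start achieves this bound. For that start, $\mathbb EH(X)=\mathbb E_\mu G$ with $\mu\in\mathcal M$. □

## 5 Discussion and Related Works

Theorem 1.3 supports the proposal of Panigrahy et al. (2021) to handle fuzzy keys by LSH. For Gaussian keys in the stated range, an unordered list of hash codes is an asymptotically shortest memory. The result concerns storage only: Algorithm 1 scans its entries and is not trained by gradient descent. We have not treated other key distributions or vanishing noise. A factor $\ln\ln\ln N$ also separates condition (1) from Claim 3.5.

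Storage bounds are known when the decoder must identify the queried pattern (Westover and O'Sullivan, 2008; Tuncel, 2009). A recent preprint (arXiv:2612.50215) studies Gaussian identification near its threshold. In those problems the answer itself carries $\log N$ bits. Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) prove memorization bounds using strong data processing inequalities. With a fixed noise level and a fixed number of labels, the Gaussian form of that inequality gives only $\Omega(N)$ bits here. Bubeck and Sellke (2021) bound the size of Lipschitz interpolators by isoperimetry and a union bound. Barnfield et al. (2026) and Giorlandino et al. (2026) study sharp capacities for linear associative memories.

With $m=1$, Claim 3.1 applies to distance-sensitive Bloom filters (Kirsch and Mitzenmacher, 2006). It bounds the gap between their true and false positive rates. Goswami et al. (2017) proved space lower bounds for such filters on worst-case sets when false negatives are forbidden. Claim 3.1 concerns random Gaussian sets and permits both kinds of error.

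Claim 3.2 is related to the mean-field theory of large deviations (Chatterjee and Dembo, 2016; Eldan, 2018). That theory assumes that the gradients of the function form a set of low complexity, whereas Claim 3.2 assumes only that they are bounded.

Several ingredients of the proof are borrowed. Representing exponential moments by drifts goes back to Boué and Dupuis (1998). Comparing an approximate sampler with an exact one by relative entropy is standard (Dalalyan, 2017). The operator $Q$ is a truncated form of the proximal sampler (Lee, Shen and Tian, 2021). Counting eigenvalues through the trace of a power, using expansion of small sets, is an idea from Arora, Barak and Steurer (2010).
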